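# Second-order gains and minimax confidence bounds for Nadaraya's estimates of large quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Partial boundaries of a free disposal support can be estimated by Nadaraya's kernel quantiles of order $1-k/n$, where $k\to\infty$ and $k/n\to0$. Daouia, Gardes and Girard (2012) proved their asymptotic normality for bandwidths that are negligible against the sampling error. We extend this theorem, with an explicit centring, to all bandwidths that are negligible against the scale of the tail. Under von Mises' condition, and for a centred kernel with compact support, we then sharpen it to second order. It follows that smoothing reduces the Mean-Squared Error (MSE) in all three domains of attraction, including the heavy-tailed one. If the extreme-value index satisfies $\gamma>-1$, the best relative gain over all bandwidths is asymptotically an explicit multiple of $k^{-1/3}$, and a data-driven bandwidth attains it. Finally, let $\gamma$ be known and let the von Mises remainder have a known bound $\delta$, with $k^{r-1/2}\le\delta\le k^{-r}$ for some $r>0$. We find the exact second-order term of the minimax excess length of lower confidence bounds, and show that Nadaraya's quantiles come arbitrarily close to it. In the same setting, the minimax gain in MSE is determined within a factor $\pi^{2/3}$.

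**Key words:** large quantile, partial boundary, kernel estimator, optimal bandwidth, second-order minimaxity.

**AMS subject classification:** 62G32; 62G15; 62C20; 62E20

## 1 Main results

Consider a random sample $(X_1,Y_1),\dots,(X_n,Y_n)$ of inputs and outputs in $\mathbb R_+^p\times\mathbb R_+$ with a free disposal support. At an input level $x$, the frontier of this support is the right endpoint of the variables $Z_i^x=Y_i\mathbb 1(X_i\le x)$ (Daouia, Florens and Simar, 2010). Daouia, Gardes and Girard (2012) proposed the $\alpha$th quantile $\xi_\alpha(x)$ of $Z^x_1$ as a partial frontier. Since $x$ stays fixed, we omit it and work with independent nonnegative variables $Z_1,\dots,Z_n$ having distribution function $F$. Throughout,
$$k=n(1-\alpha)\to\infty,\qquad k/n\to0,$$
and $m=[k]$ is the integer part of $k$. The two natural estimators of $\xi_\alpha$ are the sample quantile $\xi_{\alpha,n}=Z_{(n-m)}$ and the estimator of Nadaraya (1964),
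$$\hat\xi_{\alpha,h}=\inf\Big\{y:\ \frac1n\sum_{i=1}^nH\Big(\frac{y-Z_i}{h}\Big)\ge\alpha\Big\},\qquad H(y)=\int_{-\infty}^yK(u)\,du .$$
We put $\hat\xi_{\alpha,0}=\xi_{\alpha,n}$.

Let $U(t)=\xi_{1-1/t}$ and $a(t)=tU'(t)$. The scale of the tail at $\xi_\alpha$ is $a=a(n/k)$, and we measure the bandwidth by
$$\epsilon=h/a .$$
Suppose that $K$ has compact support and that $U'$ is regularly varying with index $\gamma-1$. Theorem 4 of Daouia *et al.* (2012) states that, if $\sqrt k\,\epsilon\to0$, then
$$\sqrt m\;\frac{\hat\xi_{(n-m+1)/n,h}-\xi_\alpha}{\hat\xi_{(n-m+1)/n,h}-\hat\xi_{(n-2m+1)/n,h}}\ \xrightarrow{d}\ \mathcal N\Big(0,\frac{2^{2\gamma}\gamma^2}{(2^\gamma-1)^2}\Big).\tag{1}$$
Here and below, expressions in $\gamma$ are extended by continuity to $\gamma=0$. The proof transfers a theorem of Dekkers and de Haan (1989) through the bound $\hat\xi_{\alpha,h}-\xi_{\alpha,n}=O(h)$, so it cannot tell which estimator is better. That question was studied by simulation, which suggested a small gain for a finite frontier and none for heavy tails.

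At a fixed order $\alpha$, second-order gains from smoothing are classical: see Reiss (1980), Azzalini (1981) and Falk (1984). Martins-Filho and Yao (2008) treat frontiers, and Fernandes, Guerre and Horta (2021) treat regression quantiles. Ralescu and Sun (1993) characterized asymptotic normality at a fixed order, and Golubev and Levit (1996) developed second-order minimax theory for distribution functions. In the tail, the closest work we know is Moriyama (2024). It concerns kernel estimates of tail probabilities with $\gamma\ge0$ and $h\to0$, and gives their first-order MSE, a pointwise optimal bandwidth and a plug-in version of it. We know of no earlier second-order comparison of $\hat\xi_{\alpha,h}$ with $\xi_{\alpha,n}$ as $\alpha\to1$, nor of a second-order lower bound in that setting.

Section 2 supplies both. Theorem 1 covers every bandwidth with $\epsilon\to0$. Its first part keeps the assumptions of Daouia *et al.* (2012) on $K$ and $F$, and its corollary contains (1). Its other parts assume a centred kernel and von Mises' condition, and expand the distribution, the mean and the variance. Under these assumptions, Theorem 2 shows that smoothing improves the MSE for every $\gamma$. For $\gamma>-1$ the best bandwidth has $\epsilon\asymp k^{-1/3}$, which the condition $\sqrt k\,\epsilon\to0$ excludes. Theorem 3 shows that estimating this bandwidth costs nothing to second order. Theorem 4 compares Nadaraya's estimates with all procedures, over shrinking neighbourhoods of a generalized Pareto tail with known index and radius. Section 3 applies the results to two frontier models, and the proofs are in the Appendix.

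## 2 Limit theorems

We begin with the assumptions of Daouia *et al.* (2012).

**(A1)** $K$ is a probability density vanishing outside $[-c,c]$.

**(A2)** $U'(t)$ exists for large $t$ and is regularly varying with index $\gamma-1$.

The second-order statements use the following stronger versions.

**(A1′)** (A1) holds and $\int uK(u)\,du=0$.

**(A2′)** For large $t$, the function $a(t)$ is positive and locally absolutely continuous, and $\gamma_F(t):=ta'(t)/a(t)\to\gamma$.

For a twice differentiable $F$, (A2′) is von Mises' condition $((1-F)/F')'\to\gamma$. No rate of convergence is required, and $K$ need not be smooth. Put
$$\mu_2=\int u^2K(u)\,du,\qquad \psi=\int H(u)\{1-H(u)\}\,du>0 .$$
Let $W$ have density $K$ and be independent of $Z_1$. Define $b$ by requiring that $\xi_\alpha+ab$ be the $\alpha$th quantile of $Z_1+hW$, so that $|b|\le c\epsilon$. With $\Phi$ the standard normal distribution function, let
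$$\Delta_n=\sup_{y\in\mathbb R}\left|\,\mathbb P\left(\frac{\sqrt k\,(\hat\xi_{\alpha,h}-\xi_\alpha-ab)}{a\sqrt{\alpha-\psi\epsilon}}\le y\right)-\Phi(y)\right| .$$

**Theorem 1.** *Suppose that $\epsilon\to0$.*

*(i) Under (A1) and (A2), $\Delta_n\to0$.*

*(ii) Under (A1′) and (A2′),*
$$\Delta_n=o(\epsilon)+O(k^{-1/2}),\qquad b=\tfrac12(1+\gamma)\mu_2\epsilon^2+o(\epsilon^2).$$

*(iii) Under (A1′) and (A2′), if $k\epsilon\to\infty$, then*
$$\operatorname{Var}\hat\xi_{\alpha,h}=\operatorname{Var}\xi_{\alpha,n}-(\psi+o(1))\frac{ah}{k},\qquad 
\mathbb E\hat\xi_{\alpha,h}=\xi_\alpha+ab+o\big(\sqrt{ah/k}\big).$$
*If instead $k\epsilon=O(1)$, the MSEs of $\hat\xi_{\alpha,h}$ and $\xi_{\alpha,n}$ differ by $O(a^2/k^2)$.*

These are the actual moments of the estimators. They are finite for large $n$, however heavy the tail. The condition $k\epsilon\to\infty$ says that $h$ is large compared with the spacing of the data near $\xi_\alpha$.

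**Corollary 1.** *Under (A1), (A2) and $\epsilon\to0$, the convergence (1) holds if and only if $\sqrt k\,b\to0$. Under (A1′) and (A2′), the condition $k\epsilon^4\to0$ is sufficient for this, and it is also necessary if $\gamma\ne-1$.*

We next compare risks. For any estimator $\tilde\xi$, write
$$R_n(\tilde\xi)=\mathbb E(\tilde\xi-\xi_\alpha)^2\big/\,\mathbb E(\xi_{\alpha,n}-\xi_\alpha)^2 .$$
For $\gamma\ne-1$, define
$$\epsilon_*=\epsilon_*(\gamma)=\Big\{\frac{\psi}{\mu_2^2(1+\gamma)^2k}\Big\}^{1/3},\qquad h_*=a\epsilon_* .$$

**Theorem 2.** *Assume (A1′) and (A2′).*

*(i) If $\epsilon\to0$ and $k\epsilon\to\infty$, then*
$$R_n(\hat\xi_{\alpha,h})=1-\psi\epsilon+\tfrac14(1+\gamma)^2\mu_2^2\,k\epsilon^4+o(\epsilon+k\epsilon^4).$$
*In particular, for every $\gamma\in\mathbb R$, this ratio is eventually below one whenever $k\epsilon\to\infty$ and $k\epsilon^3\to0$.*

*(ii) Let $\gamma>-1$. Then*
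$$\inf_{h>0}R_n(\hat\xi_{\alpha,h})=1-\big(\tfrac34+o(1)\big)\psi\epsilon_* ,\tag{2}$$
*and a sequence of bandwidths attains the right-hand side if and only if $h/h_*\to1$. The ratio is eventually below one if $k\epsilon\to\infty$ and $\limsup h/h_*<4^{1/3}$. It is eventually above one if $\liminf h/h_*>4^{1/3}$.*

The value $h_*$ agrees with the classical bandwidth formula of Azzalini (1981), also used by Moriyama (2024), when that formula is evaluated at the moving point $\xi_\alpha$. It need not tend to zero.

To estimate $h_*$, we use the spacings of Pickands (1975),
$$d_1=Z_{(n-[k/2])}-Z_{(n-m)},\qquad d_2=Z_{(n-m)}-Z_{(n-[2k])},$$
and set
$$\hat\gamma=\log_2\frac{d_1}{d_2},\qquad \hat a=\frac{\hat\gamma\,d_2}{1-2^{-\hat\gamma}},\qquad \hat h=\min\{\hat a\,\epsilon_*(\hat\gamma),\,d_2\}.$$
By convention $\epsilon_*(-1)=\infty$, and $\hat h=0$ if $d_1d_2=0$.

**Theorem 3.** *Assume (A1′), (A2′) and $\gamma\neq-1$. Then*
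$$R_n(\hat\xi_{\alpha,\hat h})=1-\big(\tfrac34+o(1)\big)\psi\epsilon_*\qquad\text{and}\qquad \sqrt k\,(\hat\xi_{\alpha,\hat h}-\xi_\alpha)/\hat a\ \xrightarrow{d}\ \mathcal N(0,1).$$

We now ask how much any procedure can gain. Fix $\gamma\in\mathbb R$ and $M\ge|\gamma|+1$. Let $\mathcal F_n(\delta)$ be the set of distributions on $\mathbb R_+$ with the following two properties.

- On $[n/(4k),4n/k]$, the function $a(\cdot)$ is positive and absolutely continuous, and $|\gamma_F-\gamma|\le\delta$ almost everywhere.
- For all $s>k/n$, we have $|U(sn/k)-U(n/k)|\le M\,a(n/k)\max(s,1/s)^M$.

The second property only serves to control moments. The class is a neighbourhood of the generalized Pareto tail $G_\gamma(s)=(1+\gamma s)^{-1/\gamma}$.

Fix $z_1,z_2\ge0$ with $z=z_1+z_2>0$. We call a statistic $L$ a lower confidence bound with *excess length* $\ell$ if, for every $F\in\mathcal F_n(\delta)$,
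$$\mathbb P(L\le\xi_\alpha)\ge\Phi(z_1)\qquad\text{and}\qquad\mathbb P\big(L\ge\xi_\alpha-\ell a/\sqrt k\big)\ge\Phi(z_2).$$
Let $\ell_n$ be the infimum of the excess lengths of all statistics. This is the criterion of Armstrong and Kolesár (2018), expressed in units of $a/\sqrt k$.

**Theorem 4.** *Let $\delta=\delta_n$ satisfy $k^{r-1/2}\le\delta\le k^{-r}$ for some $r>0$. Procedures may depend on $\gamma$ and $\delta$.*

*(i) We have*
$$\ell_n=z\sqrt\alpha-(1+o(1))\,\frac{z^2}{48\sqrt k\,\delta}.$$

*(ii) With the infimum taken over all estimators,*
$$\inf_{\tilde\xi}\ \sup_{F\in\mathcal F_n(\delta)}R_n(\tilde\xi)=1-\frac{C_n}4\Big(\frac3{k\delta^2}\Big)^{1/3},\qquad 1\le\liminf C_n\le\limsup C_n\le\pi^{2/3}.$$

Both upper bounds come from Nadaraya's estimator with the uniform kernel on $[-1,1]$. The bandwidth is $e\tilde a$, where $e$ is deterministic and
$$\tilde a=\big(Z_{(n-m)}-Z_{(n-[\rho k])}\big)\Big/\int_1^\rho y^{-\gamma-1}dy,\qquad\rho=1+1/\log k .$$
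For (i), fix $\zeta\in(0,1)$ and take $L=\hat\xi_{1-\kappa/n,\,e\tilde a}$ with
$$e=\frac z{4\sqrt k\,\delta},\qquad \kappa=\frac k2\int_{-1}^1G_\gamma(eu)\,du+z_1\sqrt{k(\alpha-e/3)}+(1+\zeta)\frac{k\delta e^2}6 .\tag{3}$$
This bound achieves the fraction $1-\zeta$ of the optimal second-order term. A single order statistic has excess length at least $z\sqrt\alpha-O(k^{-1/2})$, so it achieves at most a vanishing fraction.

For (ii), take $e=\{3/(k\delta^2)\}^{1/3}$ and
$$\tilde\xi=\hat\xi_{\alpha,e\tilde a}-b_\gamma\tilde a,\qquad\text{where}\quad\frac12\int_{-1}^1G_\gamma(b_\gamma-eu)\,du=1.\tag{4}$$
We have not determined the exact constant in (ii).

A known $\gamma$ is common in frontier analysis: $\gamma=-1/(p+1)$ when the joint density has a jump at the frontier (Daouia *et al.*, 2010).

## 3 Numerical illustrations

We evaluate the leading terms above in the two models simulated by Daouia *et al.* (2012), for $0<x\le1$. The numbers are asymptotic constants and involve no new simulation. The triweight kernel has $\mu_2=1/9$ and $\psi=245/1287$, so the optimal relative gain in (2) is about $0.355\,(1+\gamma)^{-2/3}k^{-1/3}$.

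### 3.1 Case of a finite support boundary

Let $(X,Y)$ be uniform on the triangle $\{0\le y\le x\le1\}$. Then $U(t)=x-t^{-1/2}$ for large $t$, so (A2′) holds with $\gamma=-1/2$ and $a=\frac12\sqrt{k/n}$. Hence
$$h_*\approx1.98\,n^{-1/2}k^{1/6},\qquad 1-R_n(\hat\xi_{\alpha,h_*})\approx0.564\,k^{-1/3}.$$
Among the bandwidths $n^{-1/2}$, $n^{-1}$ and $n^{-3/2}$, Daouia *et al.* (2012) found the first to be best, with a modest gain. Theorem 2 gives this gain as $2\psi k^{-1/2}\approx0.381\,k^{-1/2}$, and shows that all three choices are asymptotically too small.

### 3.2 Case of an infinite support boundary

Let $X$ be uniform on $(0,1)$, and let $\mathbb P(Y>y\mid X=x)=(x/y)^3$ for $y\ge x$. Then $U(t)=(x^4t/4)^{1/3}$ for large $t$, so (A2′) holds with $\gamma=1/3$. Hence
$$h_*\approx0.431\,x^{4/3}n^{1/3}k^{-2/3},\qquad 1-R_n(\hat\xi_{\alpha,h_*})\approx0.293\,k^{-1/3}.$$
The gain has the same order as for a finite frontier, but it needs much wider windows. When $k=\sqrt n$, the optimal bandwidth does not shrink at all. For that $k$, the choice $h=n^{-1/2}$ gives $k\epsilon\to0$ and changes the MSE only by a relative amount $O(1/k)$.

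## Appendix: Proofs

The letter $C$ denotes constants that may vary. An event is *negligible* if its probability is $O(k^{-q})$ for every $q$. Put $\bar H=1-H$, $T_i=(Z_i-\xi_\alpha)/a$ and
$$N(s)=\#\{i:T_i>s\},\qquad G(s)=\mathbb EN(s)/k,\qquad g=-G',$$
$$S_\epsilon(s)=\int N(s-\epsilon u)K(u)\,du=\sum_{i=1}^n\bar H\Big(\frac{s-T_i}\epsilon\Big),\qquad J_\epsilon(s)=\mathbb ES_\epsilon(s)/k .$$
Thus $J_\epsilon(b)=1$. The standardized estimators of order $1-\kappa/n$ are
$$\hat t(\kappa,\epsilon)=(\hat\xi_{1-\kappa/n,a\epsilon}-\xi_\alpha)/a,\qquad\tau(\kappa)=T_{(n-[\kappa])}.$$
We abbreviate $\hat t=\hat t(k,\epsilon)$ and $\tau=\tau(k)$. The function $S_\epsilon$ is continuous and nonincreasing, and $N(s+c\epsilon)\le S_\epsilon(s)\le N(s-c\epsilon)$. Therefore
$$\hat t(\kappa,\epsilon)\le s\iff S_\epsilon(s)\le\kappa,\qquad\qquad|\hat t(\kappa,\epsilon)-\tau(\kappa)|\le c\epsilon.\tag{A.1}$$
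The second relation is the bound used by Daouia *et al.* (2012).

Near $0$, the function $G$ is the inverse of $Q(y)=\{U(n/(ky))-\xi_\alpha\}/a$. We have $Q(1)=0$ and $Q'(y)=-a(n/(ky))/(ay)$. Under (A2), the uniform convergence theorem for regularly varying functions gives $Q'(y)\to-y^{-\gamma-1}$ locally uniformly. In particular $g(s)\to1$ as $n\to\infty$ and $s\to0$.

We prove the two lemmas below, and parts (ii) and (iii) of Theorem 1, for an arbitrary sequence $F\in\mathcal F_n(\delta)$ with $\delta\to0$. They therefore hold uniformly over these classes.

This covers a fixed $F$ satisfying (A2′). Indeed, choose $t_0$ such that $|\gamma_F|\le M_0=|\gamma|+1$ on $[t_0,\infty)$. Integration gives the second property of $\mathcal F_n(\delta)$ when $sn/k\ge t_0$. When $sn/k<t_0$, the additional term $U(t_0)-U(sn/k)$ is at most $U(t_0)$, while $a\ge a(t_0)s^{M_0}$. So the property holds for a large enough $M$.

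For $F\in\mathcal F_n(\delta)$, on a fixed neighbourhood of $0$ we have almost everywhere
$$(G/g)'=-1-Gg'/g^2=\gamma_F(n/(kG)),\qquad G(0)=g(0)=1 .$$
Hence $|G(s)/g(s)-1-\gamma s|\le\delta|s|$. Since $-\log G(s)=\int_0^sg/G$, we obtain, as $n\to\infty$ and $s\to0$,
$$g'(s)=-(1+\gamma)+o(1),\qquad|G(s)-G_\gamma(s)|\le(1+o(1))\,\delta s^2/2 .\tag{A.2}$$

**Lemma 1.** *Let $k/2\le\kappa\le2k$. Then $\mathbb E|\tau(\kappa)-Q(\kappa/k)|^q=O(k^{-q/2})$ for each $q>0$, and the event $|\tau(\kappa)-Q(\kappa/k)|>k^{-1/2}\log k$ is negligible. Moreover,*
$$\mathbb E\tau=O(1/k),\qquad\mathbb E\tau^2=\alpha/k+O(k^{-3/2}).$$

**Proof.** Write $\tau(\kappa)=Q(\eta)$, where $k\eta/n$ is the $([\kappa]+1)$th smallest of $n$ independent uniform variables. By the moment formulas for the beta law, every fixed positive or negative moment of $\eta$ is bounded for large $n$. Chernoff's binomial bound gives
$$\mathbb P(|\eta-\kappa/k|>y)\le2\exp(-ky^2/C),\qquad0<y\le1/4.$$
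We have $|Q(y)|\le M\max(y,1/y)^M$. By the Cauchy–Schwarz inequality, the event $|\eta-\kappa/k|>1/4$ thus contributes an exponentially small amount to each moment. On its complement $Q$ is uniformly Lipschitz, which proves the first two claims.

For $\kappa=k$, on that complement, $Q(\eta)=-(\eta-1)+O((\eta-1)^2)$. The last two claims follow from $\mathbb E\eta=1+O(1/k)$ and $\operatorname{Var}\eta=\alpha/k+O(k^{-2})$. $\square$

**Proof of Theorem 1 (i) and (ii).** The variable $S_\epsilon(s)$ is a sum of independent terms in $[0,1]$, and
$$\operatorname{Var}S_\epsilon(s)=k\Big\{J_\epsilon(s)-(1-\alpha)J_\epsilon(s)^2-\epsilon\int H(u)\bar H(u)g(s-\epsilon u)\,du\Big\}.$$
This is $k(1+o(1))$ when $s\to0$. The third absolute central moment of each term is at most its variance. By (A.1) and the Berry–Esseen theorem, for $s\to0$ and uniformly in $\kappa$,
$$\mathbb P\{\hat t(\kappa,\epsilon)\le s\}=\Phi\left(\frac{\kappa-kJ_\epsilon(s)}{\sqrt{\operatorname{Var}S_\epsilon(s)}}\right)+O(k^{-1/2}).\tag{A.3}$$

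Under (A2) we have $J_\epsilon'(s)\to-1$ as $s\to0$. For fixed $y$, take $s=b+y/\sqrt k$ and $\kappa=k+O(1)$. The right-hand side of (A.3) then tends to $\Phi(y)$, which proves (i).

For (ii), (A.2) and (A1′) give
$$1=J_\epsilon(b)=1-b+\tfrac12(1+\gamma)(b^2+\mu_2\epsilon^2)+o(\epsilon^2),$$
which yields the expansion of $b$. They also give, as $s\to0$,
$$J_\epsilon'(s)=-1+o(\epsilon)+O(|s|),\qquad\operatorname{Var}S_\epsilon(s)=k\{\alpha-\psi\epsilon+o(\epsilon)+O(|s|)\}.\tag{A.4}$$
Take $\kappa=k$ and $s=b+y\sqrt{(\alpha-\psi\epsilon)/k}$ with $|y|\le\log k$. The argument of $\Phi$ in (A.3) is $y\{1+o(\epsilon)+O(|y|/\sqrt k)\}$. The probability is therefore $\Phi(y)+o(\epsilon)+O(k^{-1/2})$, uniformly in such $y$. Monotonicity extends the bound to $|y|>\log k$. $\square$

**Proof of Theorem 1 (iii).** The error in (A.3) exceeds the gain when $\epsilon$ is below $k^{-1/2}$. We therefore study $D=\hat t-\tau$ directly, through
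$$\operatorname{Var}\hat t-\operatorname{Var}\tau=2\operatorname{Cov}(\tau,D)+\operatorname{Var}D .$$

*Step 1: conditioning on the sample quantile.* Recall that $|D|\le c\epsilon$. By Lemma 1, the event $|\tau|>k^{-1/2}\log k$ contributes $O(\epsilon k^{-q})$ to $\mathbb ED$, $\mathbb ED^2$ and $\mathbb E\tau D$, for every $q$. We thus condition on $\tau=t$ with $|t|\le k^{-1/2}\log k$. A subscript $t$ denotes this conditioning, and all estimates below are uniform in such $t$. Put $\bar t=|t|+k^{-1/2}$.

Given $\tau=t$, the $m$ observations above $t$ and the $n-m-1$ below it form two independent random samples from the corresponding truncated laws. Near $0$, the offsets $v=T_i-t$ have intensity $kf_\pm(t)g(t+v)$ for $\pm v>0$, where
$$f_+(t)=\frac m{kG(t)}=1+t+o(\bar t\,),\qquad f_-(t)=\frac{n-m-1}{n-kG(t)}=1+o(\bar t\,).\tag{A.5}$$

*Step 2: dependence on $t$.* Record the offsets that lie in $[-2c\epsilon,2c\epsilon]$, and replace each of the others by a dummy symbol. The record determines $N(\tau+v)$ for $|v|\le2c\epsilon$. Hence $D$ is a function of the record, and this function does not depend on $t$.

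The functions $f_\pm(t)g(t+v)$ are uniformly Lipschitz in $t$ and bounded away from zero, and the dummy symbol has probability tending to one. Consider the squared Hellinger distance between the laws of one entry under $\mathbb P_t$ and $\mathbb P_0$. It is $O(\epsilon t^2)$ for an upper observation and $O(\epsilon t^2k/n)$ for a lower one. Squared Hellinger distance is subadditive over products, so for the whole record it is $O(k\epsilon t^2)$.

Write the difference of the two densities of the record as $(\sqrt{p_t}-\sqrt{p_0})(\sqrt{p_t}+\sqrt{p_0})$ and apply the Cauchy–Schwarz inequality, as in Ibragimov and Has'minskii (1981). For every function $\Theta$ of the record,
$$|\mathbb E_t\Theta-\mathbb E_0\Theta|\le C\sqrt{k\epsilon}\,|t|\,\big(\mathbb E_t\Theta^2+\mathbb E_0\Theta^2\big)^{1/2}.\tag{A.6}$$

If $k\epsilon=O(1)$, this gives $\mathbb E_tD-\mathbb E_0D=O(\epsilon|t|)$, so $\operatorname{Cov}(\tau,D)=O(\epsilon/k)$. Then
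$$\mathbb E\hat t^{\,2}-\mathbb E\tau^2=2\operatorname{Cov}(\tau,D)+2\,\mathbb E\tau\,\mathbb ED+\mathbb ED^2=O(k^{-2}),$$
which is the last claim of (iii). From now on $k\epsilon\to\infty$.

*Step 3: the linear term.* Let $V(s)=S_\epsilon(\tau+b+s)$ and $B=\{V(0)-k\}/k$. The variable $B$ is also a function of the record. By (A1′), the integrals $\int_{-\infty}^0H$ and $\int_0^\infty\bar H$ have a common value $\nu$. By Step 1,
$$\mathbb E_tB=\frac{m-k+\bar H(b/\epsilon)}k+\int f_\pm(t)\{G(t+b-\epsilon u)-G(t)\}K(u)\,du,$$
where $\pm$ is the sign of $b-\epsilon u$. Call the first term $\beta$. It does not depend on $t$, and $|\beta|\le1/k$.

With $f_\pm$ replaced by $1$, the integral equals $J_\epsilon(t+b)-G(t)$. This vanishes at $t=0$. By (A.2), (A1′) and $b=O(\epsilon^2)$, its derivative is
$$-\int\{g(t+b-\epsilon u)-g(t)\}K(u)\,du=(1+\gamma)b+o(\epsilon)=o(\epsilon).$$
The parts of that same integral over $b-\epsilon u>0$ and $b-\epsilon u<0$ are $-\nu\epsilon+o(\epsilon)$ and $\nu\epsilon+o(\epsilon)$ respectively. Hence (A.5) gives
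$$\mathbb E_tB=\beta-\nu\epsilon t+o(\epsilon\bar t\,).\tag{A.7}$$

Up to a constant, $V(s)$ is a sum of conditionally independent terms. An upper observation contributes $-H((b+s-v)/\epsilon)$, and a lower one contributes $\bar H((b+s-v)/\epsilon)$. For $|s|\le2c\epsilon$ these terms are bounded by one and vanish unless $|v|\le4c\epsilon$. Their squared means sum to $O(k\epsilon^2)$, so
$$\operatorname{Var}_tB=\frac\epsilon k\Big\{\int_{-\infty}^0H^2+\int_0^\infty\bar H^2+o(1)\Big\}=\frac\epsilon k\{2\nu-\psi+o(1)\}.\tag{A.8}$$

*Step 4: the remainder.* Put $\sigma_t=\sqrt{\epsilon/k}+\epsilon|t|$, so that $k\sigma_t\to\infty$ and $\sigma_t=o(\epsilon)$. We claim that $\Gamma=D-b-B$ satisfies
$$\mathbb E_t\Gamma^2=o(\sigma_t^2).\tag{A.9}$$
The representation in Step 3 gives, for $|s|\le2c\epsilon$,
$$\mathbb E_t\{V(s)-V(0)\}=-ks(1+o(1))+O(1),$$
$$\operatorname{Var}_t\{V(s)-V(0)\}\le Ck|s|,\qquad\mathbb E_t\{V(s)-\mathbb E_tV(s)\}^4\le C(k\epsilon)^2 .$$
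For the variance bound, note that the increments of the terms have a common sign and are bounded by one. Their second moments are thus at most their absolute means.

The first two estimates show that, for each fixed $y$,
$$\frac{V(y\sigma_t)-k}{k\sigma_t}=\frac B{\sigma_t}-y+o_P(1).$$
By (A.7) and the third estimate, $\mathbb E_t(B/\sigma_t)^4=O(1)$. By (A.1), $D-b\le y\sigma_t$ if and only if $V(y\sigma_t)\le k$. Applying this on a fine finite grid of values of $y$, as in Ghosh (1971), gives $\Gamma=o_P(\sigma_t)$.

It remains to check uniform integrability. Let $C_1$ be large and $C_1\sigma_t\le s\le2c\epsilon$. Then $\mathbb E_tV(s)\le k-ks/2$ and $\mathbb E_tV(-s)\ge k+ks/2$. Markov's inequality yields
$$\mathbb P_t(|D-b|>s)\le C(k\epsilon)^2/(ks)^4\le C(\sigma_t/s)^4.$$
For $s>2c\epsilon$ this probability is zero. Hence $\Gamma^2/\sigma_t^2$ is uniformly integrable. The argument applies along any sequence of admissible $t$, which proves (A.9).

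*Step 5: conclusion.* Lemma 1 gives $\mathbb E\sigma_\tau^2=O(\epsilon/k)$. Integrating (A.7)–(A.9) over $t$, we get
$$\mathbb ED=b+o(\sqrt{\epsilon/k}),\qquad\operatorname{Var}D=\{2\nu-\psi+o(1)\}\,\epsilon/k .$$
Since $\mathbb E\tau=O(1/k)=o(\sqrt{\epsilon/k})$, the claim about the mean follows.

By (A.6) and (A.9), $\mathbb E_t\Gamma-\mathbb E_0\Gamma=o(\sqrt{k\epsilon}\,|t|\sigma_t)$. Together with (A.7), this gives
$$\mathbb E_tD-\mathbb E_0D=-\nu\epsilon t+o(\epsilon\sqrt k\,\bar t^{\,2}).$$
Multiply by $t-\mathbb E\tau$ and integrate, using Lemma 1. The result is $\operatorname{Cov}(\tau,D)=-\{\nu+o(1)\}\epsilon/k$. Hence $\operatorname{Var}\hat t-\operatorname{Var}\tau=-\{\psi+o(1)\}\epsilon/k$. $\square$

**Proof of Corollary 1.** By (A.1), the denominator in (1) divided by $a$ is $\tau(m-1)-\tau(2m-1)+O(\epsilon)$. This tends in probability to $(1-2^{-\gamma})/\gamma$, because $Q(y)\to(y^{-\gamma}-1)/\gamma$ locally uniformly. So (1) is equivalent to $\sqrt k\,\hat t(m-1,\epsilon)\xrightarrow{d}\mathcal N(0,1)$. The proof of Theorem 1(i) shows that $\sqrt k\{\hat t(m-1,\epsilon)-b\}$ has this limit, which gives the first claim. The second follows from the expansion of $b$. $\square$

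**Proof of Theorem 2.** Let $\epsilon\to0$ and $k\epsilon\to\infty$. For any deterministic sequence $b'$, Theorem 1(iii) and Lemma 1 give
$$\mathbb E(\hat t-b')^2/\,\mathbb E\tau^2=1-\psi\epsilon+k(b-b')^2+o\big(\epsilon+k(b-b')^2\big).\tag{A.10}$$
Taking $b'=0$ proves (i).

For (ii), every sequence of bandwidths has a subsequence in one of three regimes.

If $k\epsilon=O(1)$, then $R_n=1+O(1/k)=1+o(\epsilon_*)$ by Theorem 1(iii).

If $k\epsilon\to\infty$ and $\epsilon\to0$, put $y=h/h_*$. Part (i) then reads
$$R_n=1-\psi\epsilon_*\{y-y^4/4+o(y+y^4)\}.$$
The function $y-y^4/4$ has its unique maximum $3/4$ at $y=1$, and it changes sign at $4^{1/3}$.

If $\epsilon\to\epsilon_0\in(0,\infty]$, we show that $R_n\to\infty$. Extend $G_\gamma$ by $+\infty$ to the left of its domain and by $0$ to the right. The convergence of $Q$ implies $G(s)\to G_\gamma(s)$ for all real $s$. Since $\gamma>-1$, we have $G_\gamma(s)>1-s$ for all $s\neq0$. For finite $\epsilon_0$, (A1′) therefore gives $\int G_\gamma(-\epsilon_0u)K(u)\,du>1$. Monotone convergence and Fatou's lemma then provide a fixed $s>0$ with $\liminf J_\epsilon(s)>1$. The same holds for $\epsilon_0=\infty$, since then $G(s-\epsilon u)\to\infty$ for every $u>0$. As $\operatorname{Var}S_\epsilon(s)\le\mathbb ES_\epsilon(s)$, Chebyshev's inequality and (A.1) give $\mathbb P(\hat t>s)\to1$. Hence $R_n\to\infty$.

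All assertions of (ii) follow from these three cases. For the infimum, apply them to a sequence that comes within $1/k$ of it. $\square$

The next lemma handles random bandwidths.

**Lemma 2.** *Assume (A1′), $k^{r'-1/2}\le\epsilon\le k^{-r'}$ for some $r'>0$, and $\kappa=k(1+O(\epsilon))$. Let $\hat\epsilon\ge0$ be random, with $\mathbb E\hat\epsilon^4=O(1)$ and $|\hat\epsilon/\epsilon-1|\le k^{-1/2}\log^3k$ outside a negligible event. Then, outside a negligible event,*
$$|\hat t(\kappa,\hat\epsilon)-\hat t(\kappa,\epsilon)|\le d:=\frac{\epsilon}{\sqrt k\log k}.$$
*The $L^2$ norm of the left-hand side is $o(\epsilon/\sqrt k)$.*

**Proof.** By Lemma 1 and (A.1), $t:=\hat t(\kappa,\epsilon)$ satisfies $|t|\le C_1\epsilon$ outside a negligible event. Put $C_2=C_1+2c+1$ and cover $I=[-C_2\epsilon,C_2\epsilon]$ by $O(\sqrt k\log^2k)$ adjacent cells of length $d/\log k$. The expected count in each cell is
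$$(1+O(\epsilon))\,kd/\log k\ \ge\ k^{r'}/(2\log^2k).$$
By Chernoff's bound, outside a negligible event every cell count equals $(1+O(\log^{-5}k))\,kd/\log k$. In that case
$$N(s')-N(s)=-k(s'-s)+O(kd/\log k)$$
for all $s,s'\in I$ with $|s'-s|\le(c+1)d\log^4k$.

Since $|\hat\epsilon-\epsilon|\le d\log^4k$, we may take $s=t-\epsilon u$ and $s'=t\pm d-\hat\epsilon u$. Integrate against the centred kernel $K$ and use $S_\epsilon(t)=\kappa$. This gives
$$S_{\hat\epsilon}(t\pm d)=\kappa\mp kd+O(kd/\log k),$$
and (A.1) yields the first claim. On the exceptional event the difference is at most $c(\epsilon+\hat\epsilon)$, by (A.1). The second claim then follows from the Cauchy–Schwarz inequality. $\square$

**Proof of Theorem 3.** By Lemma 1, outside a negligible event,
$$(d_1/a,\,d_2/a)=(Q(1/2),-Q(2))+O(k^{-1/2}\log k).$$
The deterministic pair on the right converges to $((2^\gamma-1)/\gamma,\,(1-2^{-\gamma})/\gamma)$. At this point the formulas for $\hat\gamma$ and $\hat a/a$ take the values $\gamma$ and $1$.

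Since $\gamma\ne-1$, near this point and for large $n$ we have $\hat h/a=k^{-1/3}\Psi(d_1/a,d_2/a)$, for a fixed smooth positive function $\Psi$. Put
$$\epsilon=k^{-1/3}\Psi(Q(1/2),-Q(2)),\qquad\hat\epsilon=\hat h/a .$$
Then $\epsilon/\epsilon_*\to1$, and $\hat\epsilon/\epsilon=1+O(k^{-1/2}\log k)$ outside a negligible event. Also $\hat\epsilon\le d_2/a$ has bounded moments.

By Lemma 2, replacing $\epsilon$ with $\hat\epsilon$ changes $\hat t$ by $o(\epsilon/\sqrt k)$ in $L^2$. As $\mathbb E\hat t^{\,2}=O(1/k)$, the ratio $R_n$ changes by $o(\epsilon)$. The first claim now follows from Theorem 2(i). The second follows from Theorem 1, because $\sqrt k\,b\to0$ and $\hat a/a\to1$ in probability. $\square$

**Proof of Theorem 4.** *Step 1: the uniform kernel.* For this kernel $\psi=\mu_2=1/3$. Put
$$\lambda=-Q(\rho)\Big/\int_1^\rho y^{-\gamma-1}dy .$$
Then $\rho^{-\delta}\le\lambda\le\rho^\delta$, so $\lambda=1+o(\delta)$. By Lemma 1, $\tilde a/a-\lambda=O(k^{-1/2}\log^2k)$, both in $L^4$ and outside a negligible event. For either choice of $e$, Lemma 2 therefore applies with $\epsilon=\lambda e$, $\hat\epsilon=e\tilde a/a$ and $r'=r/2$.

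For $s=O(e^2)$, the derivative of $\int G_\gamma(\lambda(s-eu))K(u)\,du$ with respect to $\lambda$ is $O(e^2)$. Combining this with (A.2) gives
$$\Big|J_\epsilon(\lambda s)-\int G_\gamma(s-eu)K(u)\,du\Big|\le(1+o(1))\,\delta e^2/6 .\tag{A.11}$$

*Step 2: the upper bound in (i).* Take $e$ and $\kappa$ from (3). Then $\sqrt k\,\delta e^2/6=ze/24$ and $k^{-1/2}=o(e)$. By (A.11) with $s=0$,
$$\{\kappa-kJ_\epsilon(0)\}/\sqrt k=z_1\sqrt{\alpha-e/3}+\omega ze/24,\qquad\zeta-o(1)\le\omega\le2+\zeta+o(1).$$
Now (A.3), (A.4) and Lemma 2 give, uniformly in $F$ and in bounded $y$,
$$\mathbb P\big(L\le\xi_\alpha+ay/\sqrt k\big)=\Phi\left(z_1+\frac{y+\omega ze/24}{\sqrt{\alpha-e/3}}\right)+o(e).$$
For large $n$ this is at least $\Phi(z_1)$ at $y=0$. It is at most $\Phi(-z_2)$ at $y=-\ell$, where
$$\ell=z\sqrt{\alpha-e/3}+(1+\zeta)ze/12=z\sqrt\alpha-(1-\zeta+o(1))\,ze/12 .$$
Since $ze/12=z^2/(48\sqrt k\,\delta)$ and $\zeta$ is arbitrary, the upper bound follows.

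The same Berry–Esseen argument, applied to $N$, gives uniformly in $j$ and in bounded $y$
$$\mathbb P\big(Z_{(n-j)}\le\xi_\alpha+ay/\sqrt k\big)=\Phi\big(\{(j-k)/\sqrt k+y\}/\sqrt\alpha\big)+O(k^{-1/2}).$$
This proves the remark on order statistics made after (3).

*Step 3: the upper bound in (ii).* Take $\tilde\xi$ from (4), and note that $b_\gamma=O(e^2)$. By Step 1, $(\tilde\xi-\xi_\alpha)/a$ differs from $\hat t-\lambda b_\gamma$ by $o(e/\sqrt k)$ in $L^2$. By (A.11) and (A.4), $|b-\lambda b_\gamma|\le(1+o(1))\delta e^2/6$. Hence (A.10) gives, uniformly in $F$,
$$R_n(\tilde\xi)\le1-e/3+k\delta^2e^4/36+o(e)=1-e/4+o(e).$$
Thus $\liminf C_n\ge1$.

*Step 4: a one-parameter subfamily.* The lower bounds use the method of hardest one-dimensional subfamilies; see Donoho (1994) and, for confidence bounds, Armstrong and Kolesár (2018).

Let $F^0=1-G_\gamma$ on $\mathbb R_+$. From now on the $T_i$ are standardized with the values of $\xi_\alpha$ and $a$ under $F^0$. Under $F^0$ we then have $G=G_\gamma$ and $g=g_\gamma:=-G_\gamma'$ on the support. For a sequence $w\to0$, put
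$$\chi(s)=\min\Big\{1,\max\Big\{0,\frac{s+w}{2w}\Big\}\Big\},\qquad\chi_0=\chi-\mathbb E^0\chi(T_1).$$
Fix $\zeta\in(0,1/2)$. For $|\theta|\le\bar\theta:=2(1-\zeta)\delta w$, let $F^\theta$ have likelihood ratio $1+\theta\chi_0(T_1)$ with respect to $F^0$. Note that $\bar\theta=o(w)$.

The corresponding functions satisfy $G^\theta=G_\gamma(1+O(\theta))$ and $g^\theta=g_\gamma(1+\theta\chi_0)$ on the whole support. Therefore
$$\gamma_{F^\theta}=-1-G^\theta(g^\theta)'/(g^\theta)^2=\gamma+O(\theta)-\theta\chi'(s)(1+\gamma s)(1+O(\theta)).$$
The derivative $\chi'$ equals $1/(2w)$ on $(-w,w)$ and vanishes elsewhere. So for large $n$ we have $|\gamma_{F^\theta}-\gamma|\le\delta$ almost everywhere on $(1,\infty)$. Integration gives the second property of the class, and hence $F^\theta\in\mathcal F_n(\delta)$.

We have $n\mathbb E^0\chi=k(1+O(w^2))$, $\int\chi(1-\chi)=w/3$ and $\int_0^w(1-\chi)=w/4$. It follows that
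$$I_n:=n\mathbb E^0\chi_0^2=k\{\alpha-w/3+O(w^2)\},\qquad\int_0^\infty\chi_0g_\gamma=\alpha-w/4+O(w^2).$$
Let $q(\theta)$ be the standardized $\alpha$th quantile of $F^\theta$, and let $a^\theta$ be its scale. Then $G^\theta(q(\theta))=1$ and $q(\theta)=O(\theta)$. Differentiating, we get uniformly in $\theta$
$$q'(\theta)=\frac{\int_{q(\theta)}^\infty\chi_0g_\gamma}{g^\theta(q(\theta))}=\alpha-\frac w4+o(w),\qquad\frac{a^\theta}a=\frac1{g^\theta(q(\theta))}=1+o(w).\tag{A.12}$$

*Step 5: the lower bound in (i).* Take $w=z/\{4(1-2\zeta)\sqrt k\,\delta\}$, so that $k^{-1/2}=o(w)$. Put $\varsigma=z-\zeta w$ and define $\theta_0$ by $2\theta_0\sqrt{I_n}=\varsigma$. Then $\theta_0\sim2(1-2\zeta)\delta w$, so $\theta_0\le\bar\theta$ for large $n$.

The log-likelihood ratio of $F^{\theta_0}$ against $F^{-\theta_0}$ is a sum of $n$ independent terms of the form $2\theta_0\chi_0+O(\theta_0^3|\chi_0|^3)$. Recall that $|\chi_0|\le1$ and $\theta_0=O(k^{-1/2})$. Under $F^{\pm\theta_0}$ the sum thus has mean $\pm\varsigma^2/2+O(k^{-1/2})$ and variance $\varsigma^2+O(k^{-1/2})$. The third absolute moments of its terms add up to $O(k^{-1/2})$.

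By the Berry–Esseen theorem and the Neyman–Pearson lemma, every test of $F^{-\theta_0}$ with size at most $1-\Phi(z_1)$ has power at most
$$\Phi(\varsigma-z_1)+O(k^{-1/2})=\Phi(z_2-\zeta w)+O(k^{-1/2})$$
at $F^{\theta_0}$. For large $n$ this is smaller than $\Phi(z_2)$.

Now let $L$ be any lower confidence bound with excess length $\ell$. The test that rejects when $L$ exceeds the $\alpha$th quantile of $F^{-\theta_0}$ has size at most $1-\Phi(z_1)$. Its power would be at least $\Phi(z_2)$ if $\ell a^{\theta_0}/(a\sqrt k)<q(\theta_0)-q(-\theta_0)$. So this inequality fails, and (A.12) gives
$$\ell\ \ge\ \varsigma\,\frac{\alpha-w/4}{\sqrt{\alpha-w/3}}+o(w)=z\sqrt\alpha-\frac{zw}{12}-\zeta w+o(w).$$
Letting $\zeta\downarrow0$ completes the proof of (i).

*Step 6: the lower bound in (ii).* We use the van Trees inequality (Gill and Levit, 1995). Let $\varphi$ be a smooth prior density on $[-\bar\theta,\bar\theta]$ that vanishes at the endpoints, and let $I_n(\theta)$ be the Fisher information of the sample. Then every statistic $\hat q$ satisfies
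$$\int\mathbb E^\theta\{\hat q-q(\theta)\}^2\varphi(\theta)\,d\theta\ \ge\ \frac{\big(\int q'\varphi\big)^2}{\int I_n(\theta)\varphi(\theta)\,d\theta+\int\varphi'^2/\varphi}\,.$$
Here $I_n(\theta)=n\mathbb E^0\{\chi_0^2/(1+\theta\chi_0)\}=I_n(1+o(w))$.

Choose the prior of Bickel (1981), $\varphi(\theta)=\bar\theta^{-1}\cos^2(\pi\theta/(2\bar\theta))$, and take $w=\{3\pi^2/(k\delta^2)\}^{1/3}$. Then
$$\int\varphi'^2/\varphi=\frac{\pi^2}{\bar\theta^2}=\frac{kw}{12(1-\zeta)^2}.$$
By (A.12), the van Trees bound equals
$$\frac\alpha k\Big\{1-\frac w6-\frac w{12(1-\zeta)^2}+o(w)\Big\}.$$
In the same units, Lemma 1 and (A.12) show that the sample quantile has MSE $(\alpha/k)(1+o(w))$, uniformly in $\theta$. Dividing and letting $\zeta\downarrow0$, we find that the minimax ratio is at least $1-(1+o(1))w/4$. This is the inequality $\limsup C_n\le\pi^{2/3}$. $\square$
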